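# How Many Benchmarks Certify a Fair Auditor? Tight Bounds for Non-Comparative Feedback with Latent Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-comparative auditing, a human auditor approves an outcome when it lies within a latent tolerance of the outcome that the auditor desires. Telukunta and Nadendla proposed to identify fair auditors by showing them a fair benchmark system. This paper asks how many benchmarks are needed to certify that an auditor is individually fair, and whether the benchmarks should be fair at all. We determine the optimal deterministic number up to absolute constants, for every population and across the range of tolerances. A single protocol attains it without knowing the tolerance. Randomization does not help when the tolerance is at least the score difference allowed between similar individuals. In that regime, on a scale of $R$ such differences and with at least $R$ individuals, the number is $\Theta(\log\log R)$ on grids of dimension two or more and $\Theta(\log^* R)$ on bounded-degree expanders. In contrast, fair benchmarks always require $\Omega(\log R)$. Unfair benchmarks can therefore certify a fair auditor exponentially faster than fair ones.

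## I. Introduction

Scores produced by learning algorithms inform decisions on bail, credit and admissions, and human auditors are often asked whether these scores are fair. One standard is *individual fairness* [1], which compares the treatment of similar people. Another is *non-comparative justice* [2], which asks whether each person receives what he or she deserves.

Telukunta and Nadendla [3], [4] connected the two. Their auditor has a desired outcome $f(x)$ for each individual $x$ and a tolerance $\epsilon$. The auditor reveals only whether a displayed outcome is within $\epsilon$ of $f(x)$. They showed that an auditor who approves a $(\kappa,\delta)$-individually fair benchmark everywhere is $(\kappa,\delta+2\epsilon)$-individually fair.

This test has two gaps. Since $\epsilon$ is latent, the strength of its guarantee is unknown. Moreover, a perfectly fair auditor fails it merely by disagreeing with the benchmark. Closing these gaps requires several benchmarks, which brings in three lines of work.

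(i) *Auditor Feedback:* Later papers study learning the auditor's rule from samples [5] and estimating group fairness from disagreement rates [6]. Online methods rely on auditors who report unfairly treated pairs [7], [8]. Tests of individual fairness [9] and of the Lipschitz property [10] can evaluate the function under test, whereas $f$ is never observed here.

(ii) *One-Bit Measurements:* Mao, Paes Leme and Schneider [11] learn a Lipschitz function from sequential threshold feedback. Lau and Scarlett [12] estimate a mean from interval queries. In one-bit sampling [13], [14], a smooth signal is located through its crossings with a known dither signal. Our basic step adapts this crossing idea.

(iii) *Rounds of Adaptivity:* Doubly logarithmic round bounds are known for parallel comparisons [15] and batched Lipschitz bandits [16]. Local search in few rounds has been studied on grids and on general graphs [17], [18]. Our feedback differs from these models because a rejection does not say whether the score was too high or too low, and the width of the approved range is unknown.

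This paper determines the number of benchmarks needed. Measure scores in units of $\delta$, on the scale $[0,R]$. The task is to certify every $(\kappa,1)$-individually fair auditor, and no auditor who fails to be $(\kappa,1+\gamma)$-individually fair. Searching for each desired outcome separately takes $O(R/\epsilon+\log(R/\gamma))$ benchmarks, and we know of no better earlier bound. We prove that the deterministic optimum is

$$
\Theta\!\left(\tau\cdot\max\Big\{1,\frac1\epsilon\Big\}+\frac{R}{\epsilon N}+\log\frac2\gamma\right).
$$

Here $N$ is the size of the smallest component of the similarity graph, and $\tau$ counts the iterations of an explicit volume-growth map needed to reach $R$.

Sections II and III give the model and define $\tau$. Section IV proves the upper and lower bounds, and then measures the cost of insisting on fair benchmarks. Section V evaluates the bounds on specific populations.

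## II. Comparative Justice on a Similarity Graph

Let $\mathcal X$ be a finite population with a known similarity metric $\mathcal D$. The *similarity graph* $G$ joins distinct individuals $x,x'$ when $\mathcal D(x,x')\le\kappa$. Isolated individuals impose no constraint, so we assume that there are none.

Write $\operatorname{dist}$ for graph distance and $B(x,r)=\{z:\operatorname{dist}(x,z)\le r\}$ for real $r\ge0$. Let $N$ be the size of the smallest connected component, so that $|B(x,r)|\ge\min\{r,N\}$.

Outcomes are scores in $[0,R]$, compared by absolute difference as in the experiments of [4]. We choose the unit so that $\delta=1$, and assume $R\ge16$.

**Definition 1** (Individual Fairness)**.** A function $h:\mathcal X\to\mathbb R$ is *$L$-fair* if it is $(\kappa,L)$-individually fair, that is, if $|h(x)-h(x')|\le L$ on every edge of $G$.

## III. Non-Comparative Verdicts of Human Auditors

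**Definition 2** (Auditor)**.** An auditor is a pair $(f,\epsilon)$ with $0<\epsilon\le R/4$ and $f:\mathcal X\to[\epsilon,R-\epsilon]$. It *approves* the score $y$ at $x$ if $|y-f(x)|<\epsilon$, and *rejects* it otherwise. When shown a *benchmark* $g:\mathcal X\to[0,R]$, it reports its verdict on $g(x)$ at every $x$. The auditor is $L$-fair if $f$ is.

This is the feedback rule of [4]. The range condition says that the auditor rejects both ends of the scale. Some such condition is needed, since an auditor who approves everything reveals nothing. It also lets us use real-valued benchmarks, because clipping to $[0,R]$ preserves both the verdicts and $L$-fairness.

**Definition 3** (Certification Cost)**.** Fix $\gamma\in(0,1]$. A protocol shows benchmarks adaptively, and may stop and certify the auditor. Let $T_{\rm det}(\epsilon)$ be the least $T$ for which some deterministic protocol, on auditors of tolerance $\epsilon$,

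- certifies every $1$-fair auditor within $T$ benchmarks, and
- never certifies an auditor who is not $(1+\gamma)$-fair.

Define $T_{\rm rand}(\epsilon)$ likewise, with certification probabilities at least $2/3$ and at most $1/3$ respectively. A superscript $L\in[1,\infty]$ means that all benchmarks must be $L$-fair, where $L=\infty$ is no restriction.

Clearly $1\le T_{\rm rand}\le T_{\rm det}$. These definitions let the protocol know $\epsilon$, which strengthens our lower bounds. Our main protocol will not use this knowledge.

**Definition 4** (Depth of a Population)**.** Put $\bar\epsilon=\max\{\epsilon,1\}$ and

$$
\Phi^\epsilon_x(r)=|B(x,r)|\cdot\min\{r,\bar\epsilon\}.
$$

Define

$$
r_0(x)=1,\qquad r_{t+1}(x)=2\max\{r_t(x),\ \Phi_x^\epsilon(r_t(x))\}. \tag{1}
$$

Let $\tau_x$ be the least $t$ with $r_t(x)\ge R$. The *depth* is $\tau(\epsilon)=\max_x\tau_x$. Finally, let

$$
C(\epsilon)=\tau(\epsilon)\max\{1,1/\epsilon\}+\frac{R}{\epsilon N}+\log\frac2\gamma .
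$$

Informally, $\Phi^\epsilon_x(r)$ is the length of scale that the members of $B(x,r)$ can scan together at resolution $r$. We drop the superscript when it is clear.

## IV. Certification of Fair Auditors

### A. A Sufficient Number of Benchmarks

The protocol estimates the *upper edge* $u=f+\epsilon$, which has the same differences as $f$. A score $y$ is approved at $x$ exactly when $0<u(x)-y<2\epsilon$.

We use one published fact [19], [20]: the vertices of any finite connected graph can be listed, once each, so that consecutive vertices are at distance at most $3$.

**Proposition 1.** *Suppose that the auditor is $1$-fair and that a number $\eta\in(0,\epsilon]$ is known. Suppose that known functions $h$, $W$ and $\rho\ge1$, and an integer $k$, satisfy*

$$
|u(x)-h(x)|\le W(x),\qquad k\,\Phi_x^\eta(\rho(x))\ge 2W(x)+4\rho(x)\qquad\text{for all }x .
$$

*Then one can find $h'$ with $|u-h'|\le7\rho$ everywhere. This takes $k$ benchmarks if $\eta\ge4$, and $k(2\lceil4/\eta\rceil+1)$ benchmarks otherwise.*

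*Proof.* First let $\eta\ge4$. Go through the balls $B(x,\rho(x))$ in order of increasing radius, and keep each one that is disjoint from those already kept. Then every ball $B(x,\rho(x))$ meets a kept ball $B(c,\rho(c))$ with $\rho(c)\le\rho(x)$.

Fix a kept ball, with center $c$ and $b$ members. List its members with consecutive distances at most $3$, and repeat each entry $k$ times in place. This gives a sequence $v_0,\dots,v_{kb-1}$. With $\sigma=\min\{\rho(c),\eta\}$, show at $v_i$ the score

$$
y_i=h(c)-W(c)-\rho(c)+(i-1)\sigma .
$$

The kept balls are disjoint, so $k$ benchmarks serve all of them. Individuals outside these balls receive arbitrary scores.

On the ball we have $|u-h(c)|\le W(c)+\rho(c)$, so $y_0<u(v_0)$. Since $kb\sigma\ge2W(c)+4\rho(c)$ and $\sigma\le\rho(c)$, we also have $y_{kb-1}\ge u(v_{kb-1})$. Let $i$ be the last index with $y_i<u(v_i)$. Then

$$
0<u(v_i)-y_i\le u(v_{i+1})+3-y_i\le\sigma+3<2\epsilon .
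$$

Thus $y_i$ is approved. All later scores are rejected, so the protocol recognizes $i$ as the last approved index.

For each $x$, choose a kept ball that meets $B(x,\rho(x))$ and has no larger radius. Set $h'(x)$ to its value $y_i$. Since $\operatorname{dist}(x,v_i)\le3\rho(x)$, the error is at most $3\rho(x)+\sigma+3\le7\rho(x)$.

Now let $\eta<4$ and $m=\lceil4/\eta\rceil$. At least one of the scores $y+j\eta$, for integers $|j|\le m$, is approved at $x$ exactly when $|y-f(x)|<\epsilon+m\eta$. Hence $2m+1$ benchmarks simulate one benchmark for an auditor with tolerance at least $4$ and upper edge $u+m\eta$. Apply the first case, which did not use the range condition, with $4$ and $h+m\eta$ in place of $\eta$ and $h$. Its hypothesis holds because $\Phi^4_x\ge\Phi^\eta_x$. Subtract $m\eta$ from the result. ∎

For an illustration, arrange loan applicants in a chain, each similar to the next, and suppose that the auditor is lenient. Give a block of $\sqrt R$ consecutive applicants scores that climb the whole scale in steps of $\sqrt R$. The last approval locates the upper edge on the entire block to within $O(\sqrt R)$, whereas bisection would gain only a factor of two. This benchmark is grossly unfair, but it is only shown to the auditor and is never applied to anyone.

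**Proposition 2.** *There is a deterministic protocol, independent of $\epsilon$, that certifies every $1$-fair auditor within $O(C(\epsilon))$ benchmarks. It never certifies an auditor, of any tolerance, who is not $(1+\gamma)$-fair.*

*Proof.* We first describe an *attempt* based on a guess $\eta>0$. The attempt is abandoned whenever an expected verdict fails to appear. We show that it succeeds if the auditor is $1$-fair and $\eta\le\epsilon$.

*Locating the edge.* Compute (1) with $\eta$ in place of $\epsilon$, and put $\bar\eta=\max\{\eta,1\}$. For $0\le i\le\tau(\eta)$, let $\rho_i(x)=r_{\max\{\tau_x-i,0\}}(x)$. Then $\rho_0\ge R$ and $\rho_{\tau(\eta)}=1$. For $i\ge1$,

$$
\rho_{i-1}\le2\max\{\rho_i,\Phi_x(\rho_i)\},\qquad \rho_i\le\max\{1,2^{1-i}R\}.
$$

Moreover, $\Phi_x(r)\ge\min\{r,\bar\eta N\}$. Therefore

$$
14\rho_{i-1}+4\rho_i\le32\max\{\rho_i,\Phi_x(\rho_i)\}\le k_i\Phi_x(\rho_i),\qquad
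k_i=\Big\lceil32\Big(1+\frac{2^{1-i}R}{\bar\eta N}\Big)\Big\rceil .
$$

Start from $h=0$. For $i=1,\dots,\tau(\eta)$, apply Proposition 1 with $W=7\rho_{i-1}$, $\rho=\rho_i$ and $k=k_i$. We end with $|u-h|\le7$. The number of benchmarks used is

$$
O(\bar\eta/\eta)\sum_ik_i=O\big(\tau(\eta)\max\{1,1/\eta\}+R/(\eta N)\big).
$$

*Verification.* A *bracket* at $x$ is an approved score $y$ together with a rejected score $y'>y$. For every auditor, a bracket implies $y<u(x)\le y'$. Showing its midpoint gives a bracket of half the length.

With $\sigma=\min\{\eta,1\}$, show $h+j\sigma$ for all integers $|j|\le\lceil7/\sigma\rceil+1$. This gives a bracket of length $\sigma$ at every individual. Bisect all brackets in parallel until their lengths are at most $\gamma/2$. Certify if the function $y(\cdot)$ formed by their lower endpoints is $(1+\gamma/2)$-fair.

Since $0<u-y\le\gamma/2$, the differences of $y$ and of $f$ agree to within $\gamma/2$. Hence a $1$-fair auditor passes. Any auditor who passes is $(1+\gamma)$-fair, whether or not $\eta\le\epsilon$. In all cases the attempt uses $O(C(\eta))$ benchmarks.

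*Removing the guess.* The function $C$ is nonincreasing and tends to infinity as $\eta\to0$. Two steps of (1) at tolerance $\eta/2$ dominate one step at tolerance $\eta$. Thus $\tau(\eta/2)\le2\tau(\eta)$, and $C(\eta/2)\le4C(\eta)$.

For $j=0,1,2,\dots$, run an attempt with the smallest integer power of two $\eta\le R/4$ that satisfies $C(\eta)\le2^j$, if there is one. Once $2^j\ge4C(\epsilon)$, the power of two in $(\epsilon/2,\epsilon]$ qualifies, so the guess is at most $\epsilon$. The costs up to that point sum to $O(C(\epsilon))$. ∎

If a lower bound $\eta$ on the tolerance is available, the protocol can also dismiss an uncertified auditor after $O(C(\eta))$ benchmarks.

### B. A Necessary Number of Benchmarks

We use the following standard averaging argument. Take a random pair of auditors, of whom the first is $1$-fair and the second is not $(1+\gamma)$-fair. Suppose that every deterministic protocol receives different verdicts from the two within $T$ rounds with probability less than $1/3$. Then $T_{\rm rand}>T$.

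We regard a deterministic protocol as defined on all verdict histories. It shows a constant benchmark after stopping, or wherever it is otherwise undefined.

The hard auditors hide one random number at each of several nested scales.

**Definition 5** (Ladder)**.** Fix $x\in\mathcal X$, $L\in[1,\infty]$ and $p\in(0,1)$, and put $\Lambda(r)=\min\{\Phi_x^\epsilon(r),Lr\}$. A *$p$-ladder* of length $K\ge2$ is a sequence $R/4\ge a_1>\dots>a_K=1$ with

$$
a_{j-1}\ge\frac{64}{p}\max\{a_j,\Lambda(a_j)\}\qquad(2\le j\le K).
$$

For $i\ge0$ and $i+2\le j\le K$, a ladder satisfies

$$
\frac{64\,\Lambda(a_j)}{a_{i+1}}\le\frac{p\,a_{j-1}}{a_{i+1}}\le p^{\,j-i-1}. \tag{2}
$$

Given a ladder, draw $\xi_j$ uniformly from $[0,a_j/4]$, independently for $j<K$, and set $\xi_K=3$. Define

$$
\psi_j(z)=\min\Big\{1,\max\Big\{0,\,2-\frac{2\operatorname{dist}(x,z)}{a_j}\Big\}\Big\},\qquad
f_j=\frac R2+\sum_{i=1}^{j}\xi_i\psi_i ,
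$$

with $f_0\equiv R/2$. These functions have three properties.

**(P1)** The functions $f_{j-1}$ and $f_j$ agree outside $B(x,a_j)$ and differ by at most $3a_j$. On that ball, $f_{j-1}$ equals the constant $c_{j-1}=R/2+\xi_1+\dots+\xi_{j-1}$, because $a_j\le a_i/2$ for $i<j$.

**(P2)** The function $f_{K-1}$ is $\tfrac12$-fair, while $f_K$ changes by $3$ along every edge at $x$. For the first claim, take an edge whose ends are at distances $n$ and $n+1$ from $x$. The function $\psi_j$ changes along it only if $a_j/2-1<n<a_j$. These ranges are disjoint, and for $j<K$ the term $\xi_j\psi_j$ changes by at most $(a_j/4)(2/a_j)$. The second claim follows from (P1), since $\psi_K$ is the indicator of $x$.

**(P3)** All values of all $f_j$, even after adding $1/2$, lie in $[R/2,3R/4)$. This follows from $\sum_{j<K}a_j/4<a_1/3$ and $a_1\ge64$. These values are therefore allowed by Definition 2.

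**Proposition 3.** *Suppose that a $p$-ladder of length $K$ exists. If $p=1/32$, then $T^L_{\rm rand}(\epsilon)>K/2$. If $p\le1/(4K)$, then $T^L_{\rm rand}(\epsilon)\ge K$.*

*Proof.* Say that a benchmark *detects* $j$ if $f_{j-1}$ and $f_j$ give different verdicts on it. We claim that if $j\ge i+2$, and $g$ is an $L$-fair benchmark determined by $\xi_1,\dots,\xi_i$, then

$$
\mathbb P[g\text{ detects }j\mid\xi_1,\dots,\xi_i]\le p^{\,j-i-1}. \tag{3}
$$

Fix all the variables except $\xi_{i+1}$. Then $g$ and $f_j-f_{j-1}$ are fixed, while $c_{j-1}$ is uniform on an interval of length $a_{i+1}/4$.

At a given $z\in B(x,a_j)$, the verdicts differ only when $c_{j-1}$ lies in the symmetric difference of two intervals of length $2\epsilon$, offset by at most $3a_j$. Summing over the ball, the detecting values of $c_{j-1}$ have measure at most $6\Phi_x(a_j)$.

Each detecting value is also within $3a_j$ of $g(z)\pm\epsilon$ for some $z$ in the ball. It is therefore within $4La_j$ of $g(x)\pm\epsilon$, which gives the second bound $16La_j$ on the measure. So the measure is at most $16\Lambda(a_j)$, and (2) gives (3).

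Now run a deterministic protocol against $f_{K-1}$, and let $g_1,g_2,\dots$ be its benchmarks. Put $\ell_0=0$. Until the value $K$ is reached, let

$$
\ell_t=\max\big(\{\ell_{t-1}+1\}\cup\{j:g_t\text{ detects }j\}\big).
$$

If $\ell_t<K$, then $f_{\ell_t},\dots,f_K$ all give the same verdicts on $g_t$. Hence the protocol can distinguish $f_{K-1}$ from $f_K$ only once the sequence reaches $K$.

Fix a candidate sequence $0=\ell_0<\dots<\ell_n=K$. Consider the auxiliary run in which round $t$ is answered by $f_{\ell_t}$. Its $t$-th benchmark is determined by $\xi_1,\dots,\xi_{\ell_{t-1}}$. Let $E_t$ be the event that $\ell_t=\ell_{t-1}+1$ or that this benchmark detects $\ell_t$. Then $E_t$ is determined by $\xi_1,\dots,\xi_{\ell_t}$, and by (3),

$$
\mathbb P[E_t\mid\xi_1,\dots,\xi_{\ell_{t-1}}]\le p^{\,\ell_t-\ell_{t-1}-1}.
$$

If the real run produces the candidate sequence, then its first $n$ benchmarks are those of the auxiliary run, and every $E_t$ occurs. This has probability at most $p^{K-n}$. The probability of reaching $K$ within $T$ rounds is thus at most

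$$
\sum_{n=1}^{T}\binom{K-1}{n-1}p^{K-n}.
$$

For $p=1/32$ and $T\le K/2$, this is at most $2^{K-1}32^{-K/2}<1/3$. For $p\le1/(4K)$ and $T<K$, it is at most $(1+p)^{K-1}-1<1/3$. By (P2), both claims follow. ∎

When $\epsilon=R/4$, both hard auditors approve the constant benchmark $R/2$ everywhere. In that case the lower bound holds even for auditors who have already passed the test of [4].

An auditor with a very small tolerance can also slip between the displayed scores. The next proposition shows that this multiplies the deterministic cost by $1/\epsilon$. The difficulty is that rejections collected at coarse scales might be reused at fine scales.

**Proposition 4.** *Let $\epsilon\le1/8$ and $q=\lfloor1/(8\epsilon)\rfloor$. Then $T_{\rm det}(\epsilon)>q$. If a $\tfrac1{32}$-ladder of length $K$ exists for $L=\infty$, then $T_{\rm det}(\epsilon)>q\lfloor K/2\rfloor$.*

*Proof.* For a function $F$, define a responder $\mathcal A(F)$ as follows. At each $z$, it keeps the values in $[F(z),F(z)+\frac12]$ that are consistent with its past verdicts. It rejects a new score if some remaining value would reject it, and approves otherwise. Its verdicts are always consistent with an auditor between $F$ and $F+\frac12$.

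An approval at $z$ requires the open $\epsilon$-neighborhoods of the scores shown there to cover a closed interval of length $\frac12$. Since $2q\cdot2\epsilon\le\frac12$, we obtain the following property.

> $(\ast)$ $\mathcal A(F)$ rejects at $z$ as long as at most $2q$ of the scores shown at $z$, including the current one, are within $1$ of $F(z)$.

In particular, the responders for $R/2$ and $R/2+3\cdot\mathbf 1_x$ both reject everything for $q$ rounds. This proves the first claim.

For the second claim, run a deterministic protocol against $\mathcal A(f_{K-1})$, and group its rounds into *phases* of $q$ rounds. Call a score shown at $z$ *$j$-near* if $z\in B(x,a_j)$ and the score is within $1$ of $f_{j-1}(z)$ or $f_j(z)$. Call $j$ *exposed* once some individual has received $q$ scores that are $j$-near. Put $\ell_0=0$. Until $K$ is reached, let

$$
\ell_t=\max\big(\{\ell_{t-1}+1\}\cup\{j:j\text{ is exposed by the end of phase }t\}\big).
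$$

Suppose that $\ell_{t-1}<j\le K$. By the end of phase $t$, each individual has received fewer than $2q$ scores that are $j$-near. By $(\ast)$ and (P1), the responders $\mathcal A(f_{j-1})$ and $\mathcal A(f_j)$ answer this sequence of benchmarks identically. Hence

$$
\text{the runs against }\mathcal A(f_{\ell_{t-1}}),\dots,\mathcal A(f_K)\text{ coincide through phase }t. \tag{4}
$$

Fix a candidate sequence $0=\ell_0<\dots<\ell_n=K$ with $n\le K/2$. For $0\le s<t\le n$, let $E(s,t)$ be the event that one of the following holds:

- $\ell_t=\ell_s+1$;
- phase $s+1$ of the run against $\mathcal A(f_{\ell_s})$ contains at least $q2^{s-t}$ scores that are $\ell_t$-near.

Write $i=\ell_s$ and $j=\ell_t$. The event $E(s,t)$ is determined by $\xi_1,\dots,\xi_j$, and the benchmarks involved are determined by $\xi_1,\dots,\xi_i$.

The phase contains $q|B(x,a_j)|=q\Lambda(a_j)$ scores in $B(x,a_j)$. If $j\ge i+2$, varying $\xi_{i+1}$ shows that each of them is $j$-near with conditional probability at most $16/a_{i+1}$. Markov's inequality and (2) then give

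$$
\mathbb P[E(s,t)\mid\xi_1,\dots,\xi_{\ell_s}]\le2^{t-s}p^{\,\ell_t-\ell_s-1},\qquad p=\tfrac1{32}. \tag{5}
$$

This bound also holds trivially when $j=i+1$.

Suppose that the real run produces the candidate sequence. We claim that for each $t\ge1$, some $E(s,t)$ occurs. If $\ell_t=\ell_{t-1}+1$, take $s=t-1$. Otherwise $\ell_t$ is exposed by the end of phase $t$. Since $\sum_{s<t}2^{s-t}<1$, some phase $s+1\le t$ contributes at least $q2^{s-t}$ scores that are $\ell_t$-near, and (4) gives $E(s,t)$.

Working backwards from $n$, we obtain indices $0=t_0<\dots<t_m=n$ such that every $E(t_{k-1},t_k)$ occurs. For a fixed sequence and fixed indices, successive conditioning in (5) bounds the probability of this by

$$
2^np^{K-m}\le(2p)^{K/2}=4^{-K}.
$$

There are at most $3^{K-1}$ choices of sequence and indices. Indeed, each of $1,\dots,K-1$ is absent from the sequence, present but not selected, or selected.

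Consequently, for some $\xi$ the value $K$ is not reached within $\lfloor K/2\rfloor$ phases. By (4) and (P2), the verdicts in these phases are consistent both with a $1$-fair auditor and with an auditor who is not $2$-fair. ∎

The remaining two terms of $C(\epsilon)$ come from simpler examples.

**Proposition 5.** $T_{\rm rand}(\epsilon)=\Omega\big(R/(\epsilon N)+\log(2/\gamma)\big)$.

*Proof.* Let $S$ be a smallest component, let $x\in S$, and draw $\theta$ uniformly from $[R/4,R/2]$. Let $f$ equal $\theta$ on $S$ and $R/2$ elsewhere, and let $f'=f+3\cdot\mathbf 1_x$. Consider the run in which all scores in $S$ are rejected and all others are answered truthfully. This run does not depend on $\theta$. Each of its $NT$ scores in $S$ is approved by $f$ or $f'$ with probability at most $16\epsilon/R$. Hence $T_{\rm rand}\ge R/(48\epsilon N)$.

Next, take an edge $xx'$ and draw $\theta$ uniformly from $[0,1]$. Set $f(x)=R/2-\theta$, $f(x')=R/2+1-\theta$, and $f=R/2$ elsewhere. Let $f'=f+2\gamma\mathbf 1_{x'}$. Only two verdicts per round depend on $\theta$, so fewer than $4^T/3$ benchmarks can arise in the first $T$ rounds against $f$. Each of them separates $f$ from $f'$ for a set of $\theta$ of measure at most $4\gamma$. Hence $4^{T_{\rm rand}+1}\gamma\ge1$. Since $T_{\rm rand}\ge1$, the claim follows. ∎

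We can now state the main result.

**Corollary 1** (to Propositions 2–5)**.** *For every population, every $\epsilon\in(0,R/4]$ and every $\gamma\in(0,1]$,*

$$
T_{\rm det}(\epsilon)=\Theta\!\left(\tau(\epsilon)\max\Big\{1,\frac1\epsilon\Big\}+\frac R{\epsilon N}+\log\frac2\gamma\right),
$$

*with absolute constants. One protocol attains this order for all $\epsilon$ simultaneously. If $\epsilon\ge1$, then $T_{\rm rand}(\epsilon)$ has the same order.*

*Proof.* By Propositions 2 and 5, only the lower bound for the first term remains. Choose $x$ with $\tau_x=\tau$, and suppose that $\tau\ge14$. Put

$$
K=1+\lfloor(\tau-3)/11\rfloor,\qquad a_j=r_{11(K-j)}(x).
$$

By (1), we have $r_{t+11}\ge2^{11}\max\{r_t,\Phi_x(r_t)\}$ and $r_{\tau-3}<R/4$. So $(a_j)$ is a $\frac1{32}$-ladder of length $\Omega(\tau)$.

Proposition 3 gives $T_{\rm rand}=\Omega(\tau)$, which suffices for $\epsilon>1/8$. Proposition 4 gives $T_{\rm det}=\Omega(\tau/\epsilon)$ for $\epsilon\le1/8$. If $\tau<14$, use $T_{\rm rand}\ge1$ and the first claim of Proposition 4. ∎

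### C. Relation with Fair Benchmarks

We now require the benchmarks themselves to be individually fair, as in [3], [4].

**Proposition 6.** *Let $G$ be connected with diameter $\Delta$, and let $\epsilon\ge1$ and $\gamma=1$. For $1\le L<\infty$,*

$$
T^L_{\rm rand}(\epsilon)=\Omega\Big(\frac{\log R}{\log 2L}+\frac R{L\Delta+\epsilon}\Big),\qquad
T^2_{\rm det}(\epsilon)=O\Big(\log R+\frac R{\Delta+\epsilon}\Big).
$$

*The bounds match for every fixed $L\ge2$. The first term of the lower bound holds for every population, tolerance and $\gamma$.*

*Proof.* For the first term, apply Proposition 3 to $a_j=(2^{11}L)^{K-j}$, with $K$ as large as $a_1\le R/4$ allows. If $K=1$, the bound is trivial.

For the second term, use the first pair of auditors in Proposition 5. The scores of an $L$-fair benchmark lie in an interval of length $L\Delta$. So a given benchmark earns an approval from $f$ or $f'$ with probability at most $4(L\Delta+2\epsilon+3)/R$, which gives the bound.

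For the upper bound, suppose that the auditor is $1$-fair. We maintain a $1$-fair function $h$ with $|u-h|\le W$, starting from $h=0$ and $W=R$. While $W>16$, we collect brackets by one of the two methods below. We then replace $h$ by any $1$-fair function lying in the closures of these brackets. Such a function exists because $u$ is one. We show that this halves $W$.

*First method.* With $\sigma=\min\{\epsilon,W/2\}$, show $h+j\sigma$ for all integers $|j|\le\lceil W/\sigma\rceil+1$. This gives a bracket of length at most $W/2$ at every individual, at cost $O(1+W/\epsilon)$.

*Second method.* Let $r=\min\{\lfloor W/16\rfloor,\lceil\Delta/2\rceil\}$. Let $Z$ be a maximal set with pairwise distances at least $2r$, and put $w=\operatorname{dist}(\cdot,Z)$. Show the $2$-fair benchmarks $h+m+k$ and $h+w+m+k$, for all multiples $m$ of $r/2$ in $[-2W,2W]$ and all integers $|k|\le4$. The cost is $O(1+W/\Delta)$.

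Each $z_0\in Z$ starts a shortest path $z_0,\dots,z_r$, and along it $w(z_i)=i$. At least one of the functions $v=u-h$ and $v=u-h-w$ therefore satisfies $|v(z_r)-v(z_0)|\ge r/2$. This function changes by at most $3$ per step, so $|v(z_i)-m|\le3$ for some $i$ and one of the multiples $m$. We obtain a bracket of length $1$ at $z_i$. Every individual is within distance $3r$ of such a bracket, so the new error is at most $1+6r\le W/2$.

Using the cheaper method each time costs $O(\log R+R/(\Delta+\epsilon))$ in total. Once $W\le16$, show $h+j/2$ for all integers $|j|\le33$, which gives brackets of length $1/2$ everywhere. Apply the final test of Proposition 2, which is sound for every auditor. ∎

## V. Analysis on Specific Populations

In this section $G$ is connected, $N\ge R$, $\epsilon\ge1$ and $\gamma=1$. By Corollary 1, both $T_{\rm det}$ and $T_{\rm rand}$ are $\Theta(\tau)$.

We consider two growth conditions, each required for all $x$ and all $r\ge1$.

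- $G$ has *dimension* $D$ if $\min\{N,c_1r^D\}\le|B(x,r)|\le c_2r^D$.
- $G$ has *exponential growth* if $\min\{N,\exp(c_1r)\}\le|B(x,r)|\le\exp(c_2r)$.

Implied constants may depend on $D$ and on the positive constants $c_1,c_2$. As usual, $\log^*R$ is the number of logarithms needed to bring $R$ down to at most $1$.

**Corollary 2** (to Corollary 1)**.** *The certification cost is always $O(\log\log R+\log R/\log2\epsilon)$, and this is tight on a path. It is $\Theta(\log\log R)$ in dimension $D>1$, $\Theta(\log^*R)$ under exponential growth, and $\Theta(1)$ on a complete graph.*

*Proof.* While $r_t<R$, we have $r_{t+1}\ge2r_t\min\{r_t,\epsilon\}$. So $2r_t$ at least squares at each step until $r_t$ passes $\epsilon$, and afterwards it grows by a factor of at least $2\epsilon$. On a path, $r_{t+1}\le6r_t\min\{r_t,\epsilon\}$, which gives both matching lower bounds.

In dimension $D$, we have $\min\{R,c_1r_t^D\}\le r_{t+1}\le2c_2r_t^{D+1}$. Under exponential growth, we have $\min\{R,\exp(c_1r_t)\}\le r_{t+1}\le2r_t\exp(c_2r_t)$. Since $r_{t+1}\ge2r_t$, the sequence passes any fixed constant in $O(1)$ steps, and both estimates follow. On a complete graph, $r_1\ge R$. ∎

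Table I compares these costs with those of Proposition 6.

**Table I.** Optimal number of benchmarks, up to constant factors

| Similarity graph | Arbitrary benchmarks | $2$-fair benchmarks |
|---|---|---|
| Path | $\log\log R+\log R/\log2\epsilon$ | $\log R$ |
| Grid of dimension $D\ge2$ | $\log\log R$ | $\log R+R/(N^{1/D}+\epsilon)$ |
| Bounded-degree expander | $\log^*R$ | $\log R+R/(\log N+\epsilon)$ |
| Complete graph | $1$ | $\log R+R/\epsilon$ |

For a known tolerance, the same arguments give leading constants. They show that a strict auditor costs exactly one dimension compared with a lenient one.

**Corollary 3** (to Propositions 1 and 3)**.** *In dimension $D>1$, as $R\to\infty$, both $T_{\rm det}(\epsilon)$ and $T_{\rm rand}(\epsilon)$ equal*

$$
(1+o(1))\frac{\ln\ln R}{\ln\beta},\qquad
\beta=\begin{cases}D+1,&\epsilon=R/4,\\ D,&\epsilon=4.\end{cases}
$$

*Proof.* In both cases, $\Phi_x(r)\ge\min\{4R,c_1r^\beta\}$ for $4\le r\le R/7$. Decrease $c_1$ if necessary so that $\rho_*=(18/c_1)^{1/(\beta-1)}\ge4$. Put

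$$
\rho_0=R/7,\qquad \rho_i=\rho_*(\rho_0/\rho_*)^{\beta^{-i}}.
$$

For large $R$, we have $\Phi_x(\rho_i)\ge18\rho_{i-1}\ge14\rho_{i-1}+4\rho_i$. By Proposition 1, a single benchmark reduces the error from $7\rho_{i-1}$ to $7\rho_i$. After $\lceil\ln\ln R/\ln\beta\rceil$ benchmarks the error is $O(1)$. Verification as in Proposition 2 takes $O(1)$ more.

For the lower bound, note that $\max\{r,\Phi_x(r)\}\le4c_2r^\beta$ for $r\ge1$. Let $p=1/(4\ln R)$, $a_K=1$ and $a_{j-1}=(256c_2/p)\,a_j^\beta$. Then $\ln a_1=O(\beta^K\ln\ln R)$. So this is a $p$-ladder for some $K=(1-o(1))\ln\ln R/\ln\beta$. Since $p\le1/(4K)$ for large $R$, Proposition 3 gives $T_{\rm rand}\ge K$. ∎

## VI. Conclusion and Future Work

We determined, for every population, how many benchmarks a deterministic protocol needs to certify an individually fair auditor from non-comparative verdicts. Not knowing the auditor's tolerance costs only a constant factor. Requiring fair benchmarks can cost far more, because similar individuals are most informative when they are shown very different scores.

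The results assume scalar scores, a known similarity metric, and an auditor who answers consistently and truthfully. The randomized cost for $\epsilon\ll1$ remains open, since Proposition 4 applies only to deterministic protocols. Noisy verdicts and vector-valued outcomes are also left for future work.
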